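# A SQUARE-ROOT BARRIER FOR BOUNDED PARTIAL REGRESSION COEFFICIENTS IN HIGH-DIMENSIONAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Ing and Lai's theory of the orthogonal greedy algorithm assumes that the coefficients of any regressor on any $K$ others have $l_1$-norm at most a constant $M$. We ask how large $K$ can be for an $n\times p$ design. For every fixed $M$ and every design without proportional columns, we show that $K\le n^{1/2+o(1)}$ once $p$ exceeds a power of $n$, and that $K=O(1+(n/\log p)^{1/2}\log n)$ once $\log p$ exceeds a multiple of $\log^2 n$. No eigenvalue condition or normalization is needed, and random designs attain these bounds apart from the factors $n^{o(1)}$ and $\log n$. For well-conditioned designs we obtain a Welch-type inequality with a sharp constant, and show that uniform control of spurious correlations breaks down at the same point.

**1. Introduction.** Let $X=(x_1,\dots,x_p)$ be the $n\times p$ design matrix in the regression model

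$$Y=X\beta+\varepsilon. \tag{1.1}$$

For a set $J$ of linearly independent columns and $i\notin J$, write the least squares regression of $x_i$ on these columns as

$$x_i=\sum_{j\in J}\theta_j(i|J)x_j+r(i|J),\qquad s(i|J)=\|r(i|J)\|^2, \tag{1.2}$$

and define

$$L_K=\max_{|J|\le K,\ i\notin J}\|\theta(i|J)\|_1. \tag{1.3}$$

For normalized columns, $L_K$ is by duality the largest factor by which an irrelevant regressor can be more correlated with a noiseless $K$-sparse response than all the relevant ones.

Ing and Lai [11] analyze the orthogonal greedy algorithm (OGA) under the assumption that $L_K\le M$, where the constant $M$ may be arbitrarily large. The assumption gives

$$\max_{|J|\le K,\ i\notin J}|\langle r(i|J),\varepsilon\rangle|\le(1+M)\max_j|\langle x_j,\varepsilon\rangle|, \tag{1.4}$$

which controls the noise over all models that a stepwise procedure might visit. It occurs in two forms in [11], whose preprint numbering we follow. Their (3.2), versions of which are used in [10] and [15], concerns the population covariance matrix and has $K=O((n/\log p)^{1/2})$. Their (3.17) concerns the design matrix itself, has $K=\lfloor n/\log p\rfloor$, and comes with no eigenvalue condition. This raises the question studied here. Can any design with $p\gg n$ keep $L_K$ bounded for $K$ much larger than $(n/\log p)^{1/2}$?

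Several related limitations are known. The inequality $L_K<1$ is Tropp's [16] exact recovery condition, or the irrepresentable condition of Zhao and Yu [19], imposed on all supports and signs. Rauhut [14] proved negative results on uniform greedy recovery from random Fourier samples. Chen, Li, Tian and Zhu [5] showed for Gaussian designs that inverses of $K\times K$ Gram submatrices can have large $l_\infty$ operator norm unless $n$ is of order at least $K^2$. These two results concern random ensembles. For general designs, square-root barriers are known for coherence [18], for cumulative coherence [9, Chapter 5], and for the verifiable conditions of Juditsky and Nemirovski [12]. They do not bound $L_K$ from below, since highly coherent designs can have small $L_K$. When $M>1$, moreover, the condition $L_K\le M$ allows a regressor to be almost determined by many others without being close to any of them; see Section 5.

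We show that the answer is nevertheless negative for every $M$. Section 2 collects some properties of partial regressions. Section 3 treats well-conditioned designs, for which we bound both $L_K$ and the left-hand side of (1.4) from below. Section 4 contains the main results. Theorem 4.1 replaces the eigenvalue condition of order $K$ by a weak condition of constant order, and Theorem 4.2 removes it altogether when $p$ is at least polynomially large. Section 5 gives examples and describes what remains open.

**2. Partial regressions and short linear relations.** Throughout, $n\ge2$, $M\ge1$ and $b=\lceil2M^2\rceil$. We identify columns with their indices and write $J+i$ and $J-i$ for the addition and removal of an index. Positive constants $c,C$ may change between occurrences. They depend only on $M$, and on $\eta$ when that parameter is present.

Three elementary facts will be used repeatedly.

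(F1) If $L_K\le M$ and $R$ is a linearly independent set, then the residuals $r(j|R)$, $j\notin R$, form a design with $L_{K-|R|}\le M$. This follows from the Frisch–Waugh theorem.

(F2) If $L_K\le M$ and any $b+1$ columns are linearly independent, then so are any $K+1$ columns. Indeed, take a minimal dependent set $S$ with $|S|\le K+1$ and solve its linear relation for the column whose coefficient is smallest in absolute value. This gives $|S|-1\le M\le b$.

(F3) A directed graph on $N$ vertices with out-degrees at most $a$ contains at least $N/(2a+1)$ vertices with no arc between them. This is Turán's theorem.

2.1. *Deleting regressors.* A bound on $L_K$ limits how fast a residual sum of squares can grow when regressors are removed.

LEMMA 2.1. Suppose $L_K\le M$. Let $S$ be a set of at most $K$ linearly independent columns, $i\in S$ and $J=S-i$.

(a) $|\langle r(i|J),x_j\rangle|\le Ms(i|J)$ for all $1\le j\le p$.

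(b) There exists $T\subseteq J$ with $|T|\le b$ and $s(i|T)\le|S|^{2M^2}s(i|J)$.

(c) Let $R$ contain each index independently with probability $\pi$, and let

$$D=\min_{T\subseteq J}\Big\{|T|+\log_2\frac{s(i|(R\cap J)\cup T)}{s(i|J)}\Big\}.$$

Both summands are nonnegative, and $ED\le2M^2\log(1/\pi)$.

PROOF. For $j\notin S$ we have $\langle r(i|J),x_j\rangle=\theta_i(j|S)s(i|J)$. For $j\in S$ the inner product is $0$ or $s(i|J)$. This proves (a).

For $j\in J'\subseteq J$, let $\rho_j^2=1-s(i|J')/s(i|J'-j)$. This squared partial correlation equals $\theta_j(i|J')\,\theta_i(j|J'+i-j)$, so

$$\sum_{j\in J'}\rho_j^2\le M\|\theta(i|J')\|_1\le M^2. \tag{2.1}$$

If $|J'|=k\ge2M^2$, some $j$ can therefore be deleted while multiplying $s$ by at most $(1-M^2/k)^{-1}\le e^{2M^2/k}$. Repeating this proves (b), since $\sum_{k=2}^{|S|}k^{-1}\le\log|S|$.

For (c), give the indices independent exponential clocks of rate 1, and let $R$ consist of those that have not rung by time $\log(1/\pi)$. Start from $J'=J$ and $T=\emptyset$. When the clock of $j\in J$ rings, delete $j$ from $J'$ if the current $\rho_j^2$ is at most $1/2$; otherwise keep $j$ and put it in $T$. The quantity $|T|+\log_2s(i|J')$ then increases by $\min\{1,-\log_2(1-\rho_j^2)\}\le2\rho_j^2$. By (2.1), its expected rate of increase is at most $2M^2$. $\square$

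LEMMA 2.2. Suppose $L_K\le M$ and any $K$ columns are linearly independent. Suppose the columns are so ordered that $s(j|T)\ge t$ whenever $T$ consists of at most $b$ predecessors of $j$. Then

$$s(i|J)\ge\frac{t}{(b+1)M^2(|J|+1)^{2M^2}}\qquad\text{for } |J|<K,\ i\notin J.$$

PROOF. By Lemma 2.1(b), it suffices to show that $1/s(i|J)\le(b+1)M^2/t$ when also $|J|\le b$. Let $f=r(i|J)/s(i|J)$, and let $z_j$ be the Gram–Schmidt residuals of $J+i$ in the given order. Then $\|z_j\|^2\ge t$. Moreover, $\langle f,z_j\rangle$ is the coefficient of $x_i$ in $z_j$, which is at most $M$ in absolute value. Now use $1/s(i|J)=\|f\|^2=\sum_j\langle f,z_j\rangle^2/\|z_j\|^2$. $\square$

2.2. *Short linear relations.* The sample size enters through the next lemma, which is the dual form of the rank bounds of Welch [18] and Alon [1]. Define

$$\mu_1(n,N)=\Big\{\frac{N-n}{n(N-1)}\Big\}^{1/2},\qquad \mu_2(n,N)=\frac16\min\Big\{1,\Big(\frac{\log N}{n\log n}\Big)^{1/2}\Big\}.$$

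LEMMA 2.3. Let $y_1,\dots,y_N\in\mathbb R^n$ with $N>n$. Then some $y_i$ has a representation $y_i=\sum_{j\ne i}v_jy_j$ with $\|v\|_1\le1/\mu_1(n,N)$. If $N\ge2n$, the same holds with $\mu_2$ in place of $\mu_1$.

PROOF. Suppose the conclusion fails for a given $\mu$. By separation, there are vectors $f_i$ with $\langle f_i,y_i\rangle=1$ and $|\langle f_i,y_j\rangle|<\mu$ for $j\ne i$. The matrix $B=(\langle f_i,y_j\rangle^k)$ has rank at most $d=\binom{n+k-1}{k}$. Hence $(\operatorname{tr}B)^2\le d\|B\|_F^2$, which gives $N<d\{1+(N-1)\mu^{2k}\}$. For $k=1$ this says that $\mu>\mu_1$.

If $N\ge2n$, take $k=\min\{n,\lfloor\log(N/2)/\log n\rfloor\}$. Then $d\le n^k\le N/2$ and $d\le(2en/k)^k$, so $\mu^2>k/(4en)$. Since $k\ge\min\{n,\log N/(3\log n)\}$ and $12e<36$, we obtain $\mu>\mu_2$. $\square$

**3. Lower bounds under a sparse eigenvalue condition.** In this section $\|x_j\|\le1$ for all $j$. Let $\lambda_k$ be the least squared distance from a column to the span of at most $k$ others. Let $\phi_k$ be the least eigenvalue of the Gram submatrices of order at most $k$. Note that $\lambda_{k-1}\ge\phi_k$.

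3.1. *A Welch-type inequality.* If all inner products between distinct columns are at most $\mu$ in absolute value, then $\|\theta(i|J)\|_2\le|J|^{1/2}\mu/\phi_K$, and so

$$L_K\le K\mu/\phi_K. \tag{3.1}$$

The following theorem is a converse that holds for every design.

THEOREM 3.1. If $p>n$, then $L_K\ge K\lambda_{K-1}\mu_1(n,p)$. If $p\ge2n$, then also $L_K\ge K\lambda_{K-1}\mu_2(n,p)$.

PROOF. We may assume $\lambda_{K-1}>0$. Take $x_i=\sum_{j\ne i}v_jx_j$ from Lemma 2.3. As in Maurey's sampling argument [13], draw $j_1,\dots,j_K$ independently with probabilities $|v_j|/\|v\|_1$. Let $J$ be the set of all draws, $J_t$ the set of draws other than the $t$th, and $r_t=r(i|J_t)$. Then

$$\lambda_{K-1}\le\langle r_t,x_i\rangle=\sum_jv_j\langle r_t,x_j\rangle\le\|v\|_1E\{|\langle r_t,x_{j_t}\rangle|\mid J_t\}. \tag{3.2}$$

If $j_t\in J_t$, then $\langle r_t,x_{j_t}\rangle=0$. Otherwise $j_t$ is drawn only once, and $\theta_{j_t}(i|J)=\langle r_t,x_{j_t}\rangle/s(j_t|J_t)$, in which the denominator is at most 1. Summing over $t$ yields

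$$E\|\theta(i|J)\|_1\ge K\lambda_{K-1}/\|v\|_1.\qquad\square \tag{3.3}$$

3.2. *Spurious correlations.* One might hope that the left-hand side of (1.4) stays of order $(\log p)^{1/2}$ even when $L_K$ is large. For $\varepsilon\sim N(0,I)$, define

$$S_K=E\max_{|J|\le K,\ i\notin J}|\langle r(i|J),\varepsilon\rangle|.$$

THEOREM 3.2. If $n^8\le p\le e^n$, then

$$S_K\ge\frac{\phi_{2K}^{3/2}K\log p}{24(n\log n)^{1/2}}-\sqrt2.$$

Thus, for every design with $\phi_{2K}$ bounded away from 0, the bound $S_K=O((\log p)^{1/2})$ requires $K=O((n\log n/\log p)^{1/2})$. Normalizing the residuals can only increase the maximum, and quantiles of the normalized maximum are the post-selection inference constants of Berk et al. [3] for known variance. Bachoc, Blanchard and Neuvial [2] bound those constants from above under restricted isometry and from below for particular designs. Theorem 3.2 gives a lower bound for all well-conditioned designs.

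PROOF OF THEOREM 3.2. Write $\phi=\phi_{2K}$. We may assume $\phi>0$, so that $2K\le n$. Let

$$B=6(2n\log n/\log p)^{1/2},\qquad N=\lfloor p^{1/2}/(2n)\rfloor.$$

Call a representation $x_i=\sum_{j\ne i}v_jx_j$ *short* if $\|v\|_1\le B$ and $v$ has at most $n$ nonzero entries. Every set of at least $p^{1/2}$ columns contains a short representation of one of its members. This follows from Lemma 2.3, since a minimum $l_1$-norm solution can be chosen with linearly independent support.

We claim that some $x_i$ has $N$ short representations with disjoint supports. Otherwise each $i$ has a set $Z_i$ of at most $(N-1)n$ indices that meets the support of every short representation of $x_i$. By (F3), there are at least $p/(2Nn)\ge p^{1/2}$ indices none of which lies in the set $Z_i$ of another. This is a contradiction.

Fix such an $i$, and draw $J$ as in the proof of Theorem 3.1, using the average of the $N$ distributions $|v_j|/\|v\|_1$. Each index has probability at most $1/N$ per draw. Inequality (3.2) holds with $B$ in place of $\|v\|_1$. Hence, writing $\theta_J\in\mathbb R^p$ for $\theta(i|J)$ padded with zeros, we have $E\|\theta_J\|_1\ge K\phi/B$.

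Let $F(g)=\max_{|J|\le K,\,i\notin J}\langle\theta_J,g\rangle$, and let $P$ be the law of $g\sim N(0,I_p)$. The Sudakov–Fernique inequality [17, Section 7.2] states that a centered Gaussian process with larger increment variances has a larger expected maximum. Since $\|r(i|J)-r(i|J')\|^2\ge\phi\|\theta_J-\theta_{J'}\|_2^2$, it gives $S_K\ge\phi^{1/2}E_PF$.

Let $Q$ be the law of $g+t\operatorname{sign}(\theta_J)$, where the random set $J$ is independent of $g$ and $t>0$ is given by $e^{t^2}=N/K^2\ge p^{1/8}$. Then $E_QF\ge tK\phi/B$. With $J'$ an independent copy of $J$, the usual second moment calculation for Gaussian mixtures gives

$$\mathrm{KL}(Q\|P)\le\log E_P(dQ/dP)^2\le\log Ee^{t^2|J\cap J'|}\le K^2e^{t^2}/N=1.$$

The Gaussian transportation inequality [4, Chapters 4 and 5] states that $E_QF-E_PF\le\ell\{2\mathrm{KL}(Q\|P)\}^{1/2}$ for $\ell$-Lipschitz $F$. Here $\ell\le\max_J\|\theta_J\|_2\le\phi^{-1/2}$. Therefore $S_K\ge\phi^{3/2}tK/B-\sqrt2$, and the theorem follows from $t^2\ge(\log p)/8$. $\square$

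**4. Lower bounds without a sparse eigenvalue condition.** Theorem 3.1 says nothing when $\lambda_{K-1}=O(1/K)$, which is compatible with bounded $L_K$ even if all small sets of columns are well conditioned. The next theorem involves only $\lambda_b$, whose order $b$ does not depend on $K$. It gives the square-root barrier even when $\lambda_b$ is as small as $n^{-1/2}$.

THEOREM 4.1. Suppose $\|x_j\|\le1$ for all $j$, $\lambda_b>0$, $p\ge36M^2n$ and $L_K\le M$. Then, for every $\eta>0$,

$$K\le Cn^{\eta}(n^{1/2}+\lambda_b^{-1}).$$

Our main result makes no quantitative assumption on the design other than $L_K\le M$.

THEOREM 4.2. For every $M\ge1$ there exists $A=A(M)$ with the following property. Suppose any two columns of $X$ are linearly independent and $L_K\le M$.

(i) If $p\ge n^A$, then $K\le Cn^{1/2+\eta}$ for every $\eta>0$.

(ii) If $\log p\ge A\log^2n$, then $K\le C\{1+(n/\log p)^{1/2}\log n\}$.

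(iii) If any $b+1$ columns are linearly independent, $p>n$ and $p\ge An\log(en/K)$, then $K\le Cn^{1-c}$.

Parts (i) and (ii) are proved in Appendix B. We begin with a version of Theorem 3.1 that does not depend on the scale of the columns. For $i\in U$, define

$$s_i(U)=\min\{s(i|J):J\subseteq U-i,\ |J|<K\}.$$

LEMMA 4.1. Suppose $L_K\le M$ and any $K$ columns are linearly independent. Let $a\ge1$, $0<u\le1$, $R\subseteq U$ and $Q\subseteq U\setminus R$, with $|R|\le K/2$ and $|Q|\ge6an$. Suppose each $i\in Q$ has a set $T_i\subseteq U-i$ such that $|T_i|\le a$ and $s_i(U)\ge u\,s(i|R\cup T_i)$. Then $uK\le24M^3an^{1/2}$.

PROOF. We may assume $K\ge16a$. By (F3), there is a set $Q_0\subseteq Q$ of $2n$ indices such that $i\notin T_l$ for all $i,l\in Q_0$. Put $y_l=r(l|R\cup T_l)/s(l|R\cup T_l)$. By Lemma 2.1(a), $|\langle y_l,x_j\rangle|\le M$ for all $j$. By Lemma 2.3, some $i\in Q_0$ satisfies

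$$y_i=\sum_{l\in Q_0-i}v_ly_l,\qquad\|v\|_1\le(2n)^{1/2}.$$

Let $k=\lfloor K/(4a)\rfloor-1\ge K/(8a)$, and draw $l_1,\dots,l_k$ independently with probabilities $|v_l|/\|v\|_1$. Let $J$ be the union of $R\cup T_i$ and the sets $T_{l_t}+l_t$, $1\le t\le k$. Define $J_t$ in the same way with the $t$th draw omitted. Then $i\notin J$ and $|J|<K$.

The residual $r_t=r(i|J_t)$ satisfies $\langle r_t,y_i\rangle=s(i|J_t)/s(i|R\cup T_i)\ge u$. As in (3.2), it follows that $E|\langle r_t,y_{l_t}\rangle|\ge u(2n)^{-1/2}$. On the other hand,

$$r_t=r(i|J)+\sum_{j\in J\setminus J_t}\theta_j(i|J)\,r(j|J_t).$$

Here $r(i|J)$ is orthogonal to $y_{l_t}$, and $|\langle r(j|J_t),y_{l_t}\rangle|\le(1+M)M$. Since the sets $J\setminus J_t$ are disjoint, $\sum_t|\langle r_t,y_{l_t}\rangle|\le2M^3$. Hence $ku(2n)^{-1/2}\le2M^3$, which proves the lemma. $\square$

PROOF OF THEOREM 4.1. By (F2), any $K$ columns are linearly independent. Fix a set $U_0$ of $12bn\le36M^2n$ columns, and let

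$$t_i=\min\{s(i|T):T\subseteq U_0-i,\ |T|\le b\}\ge\lambda_b.$$

We show that, for at least half of the columns, $K-1$ regressors do little better than $b$. Put $\alpha=1/(32M^2)$, $\gamma=\alpha\eta$ and $u_0=6M^3/(K\lambda_b)$. Call $(U,Q,u)$ *admissible* if

$$\emptyset\ne Q\subseteq U\subseteq U_0,\qquad u\ge u_0,\qquad s_i(U)\le ut_i\ \text{ for all }i\in Q.$$

Choose an admissible triple that maximizes

$$\Phi=|Q|\,|U|^{-1-\gamma}u^{-\alpha}.$$

For $i\in Q$, let $J_i$ attain $s_i(U)$, and put $\theta_{ij}=\theta_j(i|J_i)$, with $\theta_{ij}=0$ for $j\notin J_i$.

We first show that $w=|U|/|Q|$ is bounded. Suppose $w>1$, and let $R$ contain each element of $U$ independently with probability $1/w$. Apply Lemma 2.1(c) to each $J_i+i$, obtaining $D_i$ and a minimizing set $T_i$. With $a=16M^2\log w$, we have $P(D_i>a)\le1/8$. By Markov's inequality, there is an outcome for which $|R|\le2|Q|$ and $Q'=\{i\in Q:D_i\le a\}$ has at least $|Q|/2$ elements.

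Let $U'=R\cup\bigcup_{i\in Q'}(T_i+i)$. Then $U'\subseteq U$, $|U'|\le(3+a)|Q|$, and $(U',Q',w^{16M^2}u)$ is admissible. Maximality of $\Phi$ gives $w^{1/2}\le2(3+16M^2\log w)$. Hence $w\le w_0$ for some $w_0=w_0(M)$.

We next show that $|U|$ is bounded. Let $m=\lceil16M^2\rceil$. Choose $1=\delta_0>\delta_1>\dots>\delta_m>0$, depending only on $M$ and $\eta$, so that $\delta_1\le1/(64Mw_0)$ and

$$4^{-\alpha}\frac{\delta_k}{4M}\Big(\frac{\delta_k}{64M^2\delta_{k+1}}\Big)^{\gamma}>1\qquad\text{for }0\le k<m. \tag{4.1}$$

Suppose that $|U|\ge1/\delta_m$. Since $\sum_j|\theta_{ij}|\le M$, there exists $k<m$ for which the left-hand side of

$$\sum_j|\theta_{ij}|\,I\{\delta_{k+1}<|\theta_{ij}|\le\delta_k\}\le\frac1{8M} \tag{4.2}$$

has average at most $M/m\le1/(16M)$ over $i\in Q$. Thus (4.2) holds for at least half of $Q$. Let $q=\lceil16M\delta_{k+1}|U|\rceil$, and note that $q\le32M\delta_{k+1}|U|\le|Q|/2$. Choose a set $Q_1$ of $q$ indices satisfying (4.2), and define

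$$U'=Q_1\cup\{j:|\theta_{ij}|>\delta_k\text{ for some }i\in Q_1\}.$$

Then $|U'|\le2Mq/\delta_k$. In Appendix A we construct vectors $\psi_j$, $j\in U\setminus U'$, with $\|\psi_j\|_1\le M$, such that for every $i\in Q_1$,

$$\ell_i:=\sum_{j\in U\setminus U'}|\theta_{ij}\psi_{ji}|\le\tfrac14\quad\text{implies}\quad s_i(U')\le4ut_i. \tag{4.3}$$

By (4.2) and the definition of $U'$,

$$\ell_i\le\tfrac18+\delta_{k+1}\sum_{j\in U\setminus U'}|\psi_{ji}|.$$

The last term, summed over $i\in Q_1$, is at most $\delta_{k+1}M|U|\le q/16$. Hence $Q'=\{i\in Q_1:\ell_i\le1/4\}$ has at least $q/2$ elements, and $(U',Q',4u)$ is admissible. Moreover,

$$\frac{|Q'|}{|U'|}\ge\frac{\delta_k}{4M},\qquad\frac{|U|}{|U'|}\ge\frac{\delta_k}{64M^2\delta_{k+1}}.$$

In view of (4.1), this contradicts the maximality of $\Phi$. Therefore $|U|<1/\delta_m$.

Lemma 2.1(b) now gives $u\ge\delta_m^{2M^2}$. Consequently $\Phi\le C$ for the maximizing triple, and so for all admissible triples.

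Finally, take $u=cn^{-\eta}$ with $c$ small. If $u<u_0$, then $K\le Cn^\eta/\lambda_b$. Otherwise, the bound on $\Phi$ shows that at most $C|U_0|^{1+\gamma}u^\alpha\le|U_0|/2$ indices satisfy $s_i(U_0)\le ut_i$. Lemma 4.1 applies to the remaining indices, with $R=\emptyset$ and $a=b$, and gives $K\le Cn^{1/2+\eta}$. $\square$

PROOF OF THEOREM 4.2(iii). By (F2), any $K+1$ columns are linearly independent, so $K<n$. Let $q=en/K$, and take a set $U$ of $N=\lceil An\log q\rceil$ columns. Let $R$ contain each of them independently with probability $\pi=K/(8N)$, and put $a=16M^2\log(1/\pi)$.

Apply Lemma 2.1(c) to the sets attaining $s_i(U)$. Each $i$ has probability at most $1/4$ of satisfying $i\in R$ or $D_i>a$. Hence there is an outcome for which $|R|\le K/2$ and at least $N/2$ indices $i\notin R$ have $D_i\le a$.

Since $a\le16M^2\{\log(6A)+2\}\log q$, we have $N/2\ge6an$ when $A$ is large enough. Lemma 4.1 with $u=2^{-a}$ gives $K\le Cq^Cn^{1/2}$. Substituting $q=en/K$ and solving for $K$ completes the proof. $\square$

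**5. Examples and discussion.** The first example shows that the bounds are nearly attained. The others illustrate the two difficulties addressed in Section 4.

*Example 1.* Let the columns be independent and uniform on the unit sphere, with $p\ge n$. With probability approaching 1, their coherence is $O((\log p/n)^{1/2})$ and $\phi_{2K}\ge1/2$ for all $K\le cn/\log p$; see [9]. By (3.1) and (1.4), throughout this range,

$$L_K\le CK(\log p/n)^{1/2},\qquad S_K\le C\{(\log p)^{1/2}+Kn^{-1/2}\log p\}.$$

In particular, $L_K$ is bounded for $K$ of order $(n/\log p)^{1/2}$. Thus the exponent $1/2$ in Theorem 4.2(i) is optimal, Theorem 4.2(ii) is optimal up to $\log n$, and the term proportional to $K$ in Theorem 3.2 is optimal up to $(\log n)^{1/2}$. An equiangular tight frame has coherence $\mu_1$ and $\phi_K\ge1-K\mu_1$. For such a frame $L_K\sim K\mu_1$ when $K\mu_1\to0$, so the constant in the first inequality of Theorem 3.1 is sharp.

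*Example 2.* If the Gram matrix is $(\rho^{|i-j|})$ with $0<\rho<1$, each regression uses only the nearest available column on either side, and $L_K\le1$. However, $\lambda_1=1-\rho^2$ can be arbitrarily small. A bound on $L_K$ therefore implies no eigenvalue bound, even of order two.

*Example 3.* Let $e_0,e_1,\dots$ be orthonormal, $x_0=e_0$ and $x_j=(e_0+e_j)/\sqrt2$. Regressing $x_0$ on $k$ other columns gives coefficients $\sqrt2/(k+1)$ and residual sum of squares $1/(k+1)$. It follows that $L_K\le\sqrt2$ and $\lambda_k=1/(k+1)$. Hence $K\lambda_{K-1}=1$, although every small set of columns is well conditioned. The proof of Theorem 4.1 shows that columns like $x_0$ must be in the minority.

We now return to condition (3.17) of [11]. Consider designs without proportional columns such that $n\to\infty$, $p>n$ and $\log p=o(n/\log^2n)$. Suppose that $L_K\le M$ for $K=\lfloor n/\log p\rfloor$. Then:

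- Parts (i) and (ii) of Theorem 4.2 force $p<n^A$ for all large $n$.
- If the columns are in general position, part (iii) then forces $p=O(n\log\log n)$.
- If the columns have unit norm and $\lambda_{K-1}$ is bounded away from 0, Theorem 3.1 gives $(p-n)/(p-1)=O(n^{-1}\log^2n)$, and so $p\le n+O(\log^2n)$.

None of this contradicts the theorems of [11]. Their fixed-design proof uses (3.17) only for sets smaller than the number $m$ of iterations. Their rate (3.20) has $m$ of order $(n/\log p)^{1/2}$, and so remains available when the condition is restricted to such sets. Our results show that this is essentially the whole range in which the condition can hold.

Two questions remain open. Without any eigenvalue condition, we obtain the exponent $1/2$ only for $p\ge n^A$; for smaller $p$ we have only Theorem 4.2(iii). In addition, the constants in Section 4 deteriorate rapidly with $M$. We do not know whether $L_K\ge c_0Kn^{-1/2}$, with an absolute constant $c_0>0$, for all designs in general position with $p\ge2n$ and $K<n$.

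## APPENDIX A: PROOF OF (4.3)

The following lemma provides approximate normal equations on sets of any size. Its proof uses the greedy approximation argument of DeVore and Temlyakov [6]. Let $\kappa=2M/K$.

LEMMA A.1. Suppose $L_K\le M$ and all columns have norm at most 1. For any set $W$ and $j\notin W$, there exists $J\subseteq W$ with $|J|<K$ such that $|\langle r(j|J),x_k\rangle|\le\kappa$ for all $k\in W$.

PROOF. Run OGA with response $x_j$ and candidate set $W$. Let $r_t$ be the residual after $t$ steps, and $g_t=\max_{k\in W}|\langle r_t,x_k\rangle|$. Suppose $g_t>\kappa$ for all $t<K$, and put $e_t=\|r_t\|^2-\|r_K\|^2$.

The fitted vector $x_j-r_K$ has coefficients of $l_1$-norm at most $M$, so $e_t=\langle r_t,x_j-r_K\rangle\le Mg_t$. Also $e_t-e_{t+1}\ge g_t^2\ge e_t^2/M^2$. Since $e_0\le M^2$, induction gives $e_t\le M^2/(t+1)$. At $t=\lfloor K/2\rfloor$ we obtain

$$(K-t)\kappa^2<e_t\le M^2/(t+1),$$

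which is impossible because $(K-t)(t+1)\ge K^2/4$. $\square$

PROOF OF (4.3). For $j\in U\setminus U'$, apply Lemma A.1 with $W=U'$ to write

$$x_j=\sum_{k\in U'}\psi_{jk}x_k+h_j,\qquad\|\psi_j\|_1\le M,\qquad\max_{k\in U'}|\langle h_j,x_k\rangle|\le\kappa.$$

For $i\in Q_1$, let $r'$ be the residual of $x_i$ given by Lemma A.1 with $W=U'-i$. It is a combination of columns in $U'$ with coefficients of $l_1$-norm at most $1+M$, and $\langle r',x_i\rangle=\|r'\|^2$. Hence, for $j\in U\setminus U'$,

$$|\langle r',x_j\rangle|\le|\psi_{ji}|\,\|r'\|^2+M\kappa+(1+M)\kappa.$$

For $j\in U'-i$ we have $|\langle r',x_j\rangle|\le\kappa$. Therefore $r^*=r(i|J_i)=x_i-\sum_j\theta_{ij}x_j$ satisfies

$$\|r'\|\,\|r^*\|\ge\langle r',r^*\rangle\ge(1-\ell_i)\|r'\|^2-3M^2\kappa. \tag{A.1}$$

Admissibility gives $\|r^*\|^2\le ut_i$ and $3M^2\kappa=u_0\lambda_b\le ut_i$. If $\ell_i\le1/4$ and $\|r'\|^2>4ut_i$, the left-hand side of (A.1) would be less than $\|r'\|^2/2$ and the right-hand side greater. Hence $s_i(U')\le\|r'\|^2\le4ut_i$. $\square$

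## APPENDIX B: PROOF OF THEOREM 4.2(i) AND (ii)

We may assume throughout that $K$ exceeds a large constant depending on $M$. The proof consists of three reductions, each of which produces a better conditioned design in the same space $\mathbb R^n$. The first removes exact dependencies. Column counts of this kind are familiar from the theory of circuit imbalances [7].

LEMMA B.1. Under the assumptions of Theorem 4.2, there is a set of at least $cp^{1/b}$ columns in which every subset of size at most $K+1$ is linearly independent.

PROOF. Let $I$ be a maximal set in which every subset of size at most $b+1$ is linearly independent. By (F2), it suffices to bound $|I|$ from below. Every column lies in the span of some $T\subseteq I$ with $|T|\le b$. We show that each such span contains at most $C$ columns.

In an exact representation of a column by at most $b$ independent columns, every nonzero coefficient has absolute value at least $1/M$. This is seen by solving the relation for the corresponding column.

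Let $x,x'$ be distinct columns outside $T$ in its span, with coefficient vectors $\theta,\theta'\in[-M,M]^T$. Choose $j$ with $\theta_j\ne0$, and replace $x_j$ by $x$ in the basis $T$. The coefficient of $x_k$, $k\in T-j$, in $x'$ becomes $\theta'_k-\theta_k\theta'_j/\theta_j$. One of these is nonzero, since $x$ and $x'$ are not proportional. Therefore

$$1/M\le(1+M^2)\|\theta-\theta'\|_\infty.$$

The cube $[-M,M]^T$ contains at most $C$ points with this separation. $\square$

LEMMA B.2. Suppose $L_K\le M$ and any $K$ columns are linearly independent. Let $K'=\lfloor K/(2b+2)\rfloor$. There is a design in $\mathbb R^n$ with at least $cp^c$ columns, all of norm at most 1, for which

$$L_{K'}\le M+1,\qquad\lambda_{K'}\ge K^{-B}.$$

Here $c$ and $B$ depend only on $M$.

PROOF. We may assume that $p$ is large. Order the columns greedily as follows. Having chosen $1,\dots,i-1$, let $i$ be a remaining column $j$ that maximizes

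$$\min\{s(j|T):T\subseteq\{1,\dots,i-1\},\ |T|\le b\}.$$

Denote this value by $d_i$ and a minimizing set by $T_i$. Then $d_1\ge d_2\ge\dots>0$. Divide the indices into classes according to the integer $h$ for which $K^{4h}\le d_i<K^{4h+4}$.

Suppose first that at least $p^{1/2}$ classes are nonempty. Take one index from every second nonempty class. For selected $i<j$ we have $d_j/d_i\le K^{-4}$, and Lemma 2.1(a) gives

$$|\langle r(i|T_i),r(j|T_j)\rangle|\le(1+M)Md_j.$$

The normalized residuals therefore have coherence at most $2M^2K^{-2}\le1/(2K)$. They satisfy $\phi_{K+1}\ge1/2$ and, by (3.1), $L_K\le1$. This proves the lemma in the first case.

Otherwise some class has at least $p^{1/2}$ members. Rescale the design so that $1\le d_i<K^4$ on this class, and discard all columns that come after it. With $B_0=2M^2+1$, Lemma 2.2 shows that the remaining columns satisfy

$$s(i|J)\ge K^{-B_0}\qquad\text{for }|J|<K,\ i\notin J. \tag{B.1}$$

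Define a $(w,a)$-*system* to consist of a core $R$ and petals $H_l+i_l$, all pairwise disjoint, such that

$$i_l\notin H_l,\qquad|H_l|\le w,\qquad s(i_l|R\cup H_l)\le K^a.$$

We call the elements of $H_l$ *auxiliary* columns.

The Erdős–Rado sunflower lemma [8] states that any family of more than $k!(N-1)^k$ sets of size $k$ contains $N$ sets whose pairwise intersections all coincide. Apply it to the distinct sets $T_i+i$ of our class that have the most common size. Take the common intersection as $R$, and discard the at most $b+1$ sets whose index $i$ lies in $R$. This gives a $(b,4)$-system with at least $cp^c$ petals.

Given a $(w,a)$-system with $N$ petals, put $a'=2a+2B_0+5$. Select petals one at a time and append their auxiliary columns to a list, subject to the requirement that

$$s(j|R\cup T)\ge K^{a'} \tag{B.2}$$

whenever $j$ is on the list and $T$ consists of at most $b$ of its predecessors. Call the selection successful if it reaches $N_0=\lfloor N^{1/(2b)}\rfloor$ petals. It is always successful when $w=0$.

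If the selection stops earlier, each unselected petal has some $j\in H_l$ and some set $T$ of at most $b$ listed columns such that

$$s(j|R\cup T\cup(H_l-j))<K^{a'}.$$

There are at most $(bN_0+1)^b\le CN^{1/2}$ possible sets $T$, so at least $cN^{1/2}$ petals share one. Their sets $H_l$, with $j$ as the distinguished element, form a $(w-1,a')$-system with core $R\cup T$. After at most $b$ repetitions we therefore obtain a successful selection of at least $cp^c$ petals, with $a\le C$ and $|R|\le C$.

For these petals define $z_l=r(i_l|R\cup H_l)$. Fix at most $K'+1$ of them; together with $R$ they involve at most $K$ columns. Let $H$ be the union of their auxiliary columns, and put $\tilde z_l=r(i_l|R\cup H)$. Then $z_l-\tilde z_l$ is the projection of $z_l$ onto the span of the vectors $r(j|R)$, $j\in H$.

By (B.2), (F1) and Lemma 2.2, the inverse Gram matrix of these vectors has diagonal entries at most $K^{B_0-a'}$. Its operator norm is thus at most $K^{1+B_0-a'}$. By Lemma 2.1(a), $|\langle z_l,r(j|R)\rangle|=|\langle z_l,x_j\rangle|\le MK^a$. Consequently,

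$$\|z_l-\tilde z_l\|^2\le M^2K^{2+2a+B_0-a'}=M^2K^{-B_0-3}. \tag{B.3}$$

Let $G$ and $\tilde G$ be the Gram matrices of the $z_l$ and the $\tilde z_l$. By orthogonality, $G=\tilde G+\Delta$, where $\Delta$ is nonnegative definite and its entries are bounded in absolute value by the right-hand side of (B.3). By (B.1), the diagonal entries of $\tilde G^{-1}$, and hence those of $G^{-1}$, are at most $K^{B_0}$.

Let $\theta$ be the coefficients of one $z_l$ on the remaining ones, indexed by $J$, and define $\tilde\theta$ likewise. By (F1), $\|\tilde\theta\|_1\le M$. The normal equations give

$$\theta-\tilde\theta=G_{JJ}^{-1}(\Delta_{Jl}-\Delta_{JJ}\tilde\theta),$$

and therefore

$$\|\theta-\tilde\theta\|_1\le K\cdot K^{1+B_0}(1+M)M^2K^{-B_0-3}\le1.$$

The vectors $K^{-a/2}z_l$ thus have norm at most 1, $L_{K'}\le M+1$ and $\lambda_{K'}\ge K^{-B_0-a}$. $\square$

PROOF OF THEOREM 4.2(i) AND (ii). Apply Lemma B.1. If $A$ is large enough, it retains more than $n$ columns, so $K<n$. Now apply Lemma B.2 and work with the resulting design, which has $N\ge cp^c$ columns. Put $M'=M+1$ and $b'=\lceil2M'^2\rceil$.

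We proceed in rounds, maintaining disjoint sets $R,V$ and a number $t$ such that $s(j|R)\le t$ for all $j\in V$. Initially $R=\emptyset$, $t=1$ and $V$ contains all the columns. In each round we try to list $N_0$ elements of $V$ one at a time, using the following rules.

For (i), take $N_0=\lceil36M'^2n\rceil$ and $\rho=K^{-1/2}$. Column $j$ may be appended if $s(j|R\cup T)\ge\rho t$ for every set $T$ of at most $b'$ listed columns.

For (ii), take $N_0=\lfloor\exp(c_1\log p/\log n)\rfloor$, with $c_1=c_1(M)$ small, and $\rho=1-1/(16M'^2)$. Column $j$ may be appended if $s(j|R)\ge t/2$ and $|\langle r(j|R),r(k|R)\rangle|\le t/(4M')$ for every listed $k$.

Suppose a round stops before reaching $N_0$ elements. Then every unlisted $j\in V$ has a set $T$ of at most $b'$ listed columns such that $s(j|R\cup T)\le\rho t$. For the second rule, this follows from

$$s(j|R+k)=s(j|R)-\langle r(j|R),r(k|R)\rangle^2/s(k|R).$$

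Let $\Gamma=2(N_0+1)^{b'}$. If $|V|\ge\Gamma$, at least $|V|/\Gamma$ unlisted columns share the same $T$. Take these as the new $V$, and replace $R$ by $R\cup T$ and $t$ by $\rho t$.

Let $h=\lfloor B\log K/\log(1/\rho)\rfloor+1$. Then $h\le C$ in case (i) and $h\le C\log K$ in case (ii), so $hb'\le K'/2$. Choosing $c_1$ small and then $A$ large ensures that $N\ge\Gamma^h$ and $N_0\ge2n$ in both cases. After $h$ unsuccessful rounds, $V$ would be nonempty and $t=\rho^h<K^{-B}$, contrary to $\lambda_{K'}\ge K^{-B}$. Hence some round succeeds.

By (F1), the listed vectors $r(j|R)/t^{1/2}$ of that round form a design with $N_0$ columns of norm at most 1 and $L_{K''}\le M'$, where $K''=\lfloor K'/2\rfloor\ge cK$.

In case (i), Lemma 2.2 shows that this design has $\lambda_{b'}\ge cK^{-1/2}$. Theorem 4.1 then gives

$$K\le Cn^\eta(n^{1/2}+K^{1/2})\le Cn^{1/2+\eta}.$$

In case (ii), its columns $y_j$ have squared norms at least $1/2$ and inner products at most $1/(4M')$ in absolute value. Therefore, for $|J|\le K''$,

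$$s(i|J)=\|y_i\|^2-\sum_{j\in J}\theta_j(i|J)\langle y_i,y_j\rangle\ge\tfrac14.$$

Theorem 3.1 gives $K''\mu_2(n,N_0)\le4M'$. Since $\log N_0\ge c\log p/\log n$, this proves (ii). $\square$
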